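# Learning Functions of Halfspaces Using Random Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Klivans and Meka showed that, for constant $k$, every Boolean function of $k$ halfspaces can be learned with membership queries in time $\mathrm{poly}(n,1/\varepsilon)$ under product distributions on $\{0,1\}^n$. We give a simpler proof. Our algorithm builds a branching program by merging prefixes that receive identical labels on $m$ random suffixes. Its width is at most $(m+1)^k$, because $m$ points cut a line into at most $m+1$ pieces, and its accuracy follows from a union bound.

For constant $k$ the running time is $\tilde O(n(16nk/\varepsilon)^{k+1})$, and a small variation achieves this uniformly in $k$. This is the bound that the original derivation yields. The bound printed in the original theorem omits the leading factor $n$, and we do not remove that factor.

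**Keywords:** Halfspaces, Query learning, Read-once branching programs, Growth function.

## 1. Introduction

A function of $k$ halfspaces has the form $f=g(h_1,\dots,h_k)$, where the $h_j$ are halfspaces and $g:\{0,1\}^k\to\{0,1\}$ is arbitrary. Klivans et al. (2004) gave two algorithms for learning such functions under the uniform distribution on $\{0,1\}^n$. One takes time $n^{O(k^2/\varepsilon^2)}$ to reach error $\varepsilon$. The other uses membership queries, and its cost depends on the weights of the halfspaces, which may be exponentially large.

Gopalan, Klivans and Meka (2012), henceforth GKM, obtained a query algorithm that is polynomial in both $n$ and $1/\varepsilon$ for constant $k$. Their argument concerns distances between restrictions of $f$. It constructs a small cover for the restrictions of one halfspace, and then shows that covers compose. The learner estimates distances by sampling and merges prefixes that appear close. A Chernoff bound and a packing argument limit the number of surviving prefixes, and an induction adds up the errors.

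We show that all but the last of these steps can be avoided by merging only prefixes that agree *exactly* on a common sample.

### 1.1. Our Results

Throughout, $\mu$ is a product distribution on $\{0,1\}^n$ and $\varepsilon,\delta\in(0,1/2]$. Our hypotheses are read-once branching programs (ROBPs). As in GKM, forming and asking a query costs one step. We also charge one step for a random draw or an arithmetic operation.

**Theorem 1 (Query Learning of Functions of Halfspaces)** *Given membership queries to a function $f$ of $k$ halfspaces and samples from $\mu$, one can construct an ROBP that, with probability at least $1-\delta$, has error at most $\varepsilon$ under $\mu$. The running time is*

$$O\left(n\left(\frac{8nk}{\varepsilon}\,\ln\frac{nk}{\varepsilon\delta}\right)^{k+1}\right).$$

The proof consists of three short lemmas and uses no outside results. The logarithm in the base matters only when $k$ grows, and a variation of the algorithm removes it.

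**Theorem 2 (A Bound Uniform in $k$)** *If the biases of $\mu$ are known, as they are for the uniform distribution, the same guarantee can be achieved with width at most $(16nk/\varepsilon)^k$ in time $O\big(n(16nk/\varepsilon)^{k+1}\log^2(1/\delta)\big)$.*

To compare these bounds with GKM, fix $\delta$ and put $B=16nk/\varepsilon$. Three running times need to be distinguished.

- **The time of their algorithm as analyzed.** With width $W=B^k$, it makes up to $2nW^2$ distance estimates, each on $\tilde O(n/\varepsilon)$ suffixes. This gives $\tilde O(nB^{2k+1})$. Theorem 1 is within this bound for every $k$, so it alone recovers the running time that their argument supports.
- **The time claimed in their Theorem 13.** This is $O(nW\log(nW/\delta)/\eta)$, which they apply with $\eta=\varepsilon/4n$ and $W=B^k$. The result is $\tilde O(nB^{k+1})$. Theorem 1 attains this for constant $k$. Theorem 2 attains it for all $k$, with the same width $B^k$.
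- **The time printed in their Theorem 1.** This is $\tilde O(B^{k+1})$. It is deduced by the substitution just described, in which a factor $n$ appears to have been dropped. We fall short of this printed bound by that factor, and we know of no proof of it.

### 1.2. Other Related Work

The closest work is GKM, together with its earlier version (Gopalan et al., 2010), which states the running time as $(n/\varepsilon)^{O(k)}$. We take from it the layer-by-layer construction with prefixes as states. Our Lemma 9 is a form of their Lemma 15. The fact that restrictions of a halfspace are ordered by their partial sums is also central there and in Meka and Zuckerman (2010).

Our other ingredients are classical. A signature is a row of the observation table of Angluin (1987), with the columns drawn at random. Counting patterns on a sample goes back to Vapnik and Chervonenkis (1971), and Lemma 8 is the standard argument of Dudley (1978) and Blumer et al. (1987). Kremer et al. (1999) describe a row of a matrix by its labels on random columns to obtain one-way protocols under product distributions. Our algorithm can be viewed as doing this at every cut of the input. The random representatives in Theorem 2 come from the packing argument of Haussler (1995). Our contribution is to use pattern counting in place of prefix covers, in both the algorithm and its analysis.

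Without queries and under arbitrary distributions, Alman et al. (2026) learn functions of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$ by different methods.

## 2. ROBPs, Halfspaces and Signatures

We first fix the hypothesis class and the target class.

**Definition 3 (ROBPs)** *A $W$-ROBP $M$ has layers $L_0,\dots,L_n$, each with at most $W$ vertices, and $L_0$ has just one. Each vertex of $L_{i-1}$ has two edges into $L_i$, labeled $0$ and $1$. Each vertex of $L_n$ carries an output bit. The value $M(x)$ is the bit reached from $L_0$ along the edges labeled $x_1,\dots,x_n$.*

**Definition 4 (Halfspaces)** *A halfspace is a function $h(x)=1\{a\cdot x\le\theta\}$ on $\{0,1\}^n$, with $a\in\mathbb R^n$ and $\theta\in\mathbb R$.*

We write $\circ$ for concatenation, and $x_{\le i}$ and $x_{>i}$ for the first $i$ and last $n-i$ coordinates of $x$. The error of $M$ is $d(M,f)=\Pr_{x\sim\mu}[M(x)\ne f(x)]$. For prefixes $u,v\in\{0,1\}^i$, let

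$$d(f_u,f_v)=\Pr_{x\sim\mu}\big[f(u\circ x_{>i})\ne f(v\circ x_{>i})\big].$$

### 2.1. Signatures of Functions of Halfspaces

**Definition 5 (Signatures)** *Let $z_1,\dots,z_m\in\{0,1\}^{n-i}$ be a list of suffixes. The signature of a prefix $u\in\{0,1\}^i$ on this list is $\big(f(u\circ z_1),\dots,f(u\circ z_m)\big)$.*

The following count is the only property of halfspaces that we use.

**Lemma 6 (Counting Signatures)** *If $f$ is a function of $k$ halfspaces, then on any list of $m$ suffixes in $\{0,1\}^{n-i}$, the prefixes in $\{0,1\}^i$ have at most $(m+1)^k$ distinct signatures.*

**Proof** For a halfspace $h(x)=1\{a\cdot x\le\theta\}$,

$$h(u\circ z_t)=1\iff a_{\le i}\cdot u\ \le\ \theta-a_{>i}\cdot z_t .$$

The $m$ numbers on the right cut the line into at most $m+1$ intervals, open on the left and closed on the right. The interval containing $a_{\le i}\cdot u$ determines $h(u\circ z_t)$ for every $t$. Hence a choice of one interval for each of the $k$ halfspaces determines the signature of $u$. ■

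## 3. Learning Functions with Few Signatures via ROBPs

The algorithm names each vertex of $L_i$ by a prefix of length $i$, and keeps one prefix for each signature it sees.

> **Main Algorithm.** Input $n,m$.
>
> Let $L_0$ consist of the empty string. For $i=1,\dots,n$:
>
> 1. Form the candidates $C_i=\{u\circ b: u\in L_{i-1},\ b\in\{0,1\}\}$.
> 2. Draw $m$ fresh independent samples from $\mu$ and keep their last $n-i$ bits. Query the signature of every candidate on these suffixes.
> 3. Group the candidates by signature, and put one member of each group in $L_i$. Write $r(w)$ for the chosen member of the group of $w$.
> 4. For each $u\in L_{i-1}$ and $b\in\{0,1\}$, direct the edge labeled $b$ from $u$ to $r(u\circ b)$.
>
> Give each $u\in L_n$ the output bit $f(u)$, and return the resulting program $M$.

**Theorem 7 (Analysis of the Main Algorithm)** *Suppose that $f$ has at most $W$ signatures on every list of $m$ suffixes of equal length. Then the algorithm returns a $W$-ROBP $M$ in time $O(nWm)$, and $d(M,f)\le\varepsilon$ except with probability at most $2nW^2e^{-\varepsilon m/n}$.*

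The width and time bounds hold for every outcome of the sampling. Members of $L_i$ have distinct signatures, so $|L_i|\le W$ and $|C_i|\le 2W$. Querying the signatures and grouping them in a binary trie takes $O(Wm)$ steps per layer. The error bound comes from two lemmas.

**Lemma 8** *Except with probability at most $2nW^2e^{-\varepsilon m/n}$, we have $d(f_w,f_{r(w)})\le\varepsilon/n$ for all $i$ and all $w\in C_i$.*

**Proof** The set $C_i$ is fixed before the suffixes of round $i$ are drawn. Two candidates at distance more than $\varepsilon/n$ therefore receive the same signature with probability at most $(1-\varepsilon/n)^m\le e^{-\varepsilon m/n}$. Take a union bound over the $n$ rounds and the at most $\binom{2W}{2}\le 2W^2$ pairs in each. ■

For an input $x$, let $u_i\in L_i$ be the vertex that $M$ reaches after $i$ bits. Put $w_i=u_{i-1}\circ x_i$, so that $u_i=r(w_i)$.

**Lemma 9** *For every outcome of the algorithm,*

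$$d(M,f)\le\sum_{i=1}^n\mathbb E_{x\sim\mu}\big[d(f_{w_i},f_{r(w_i)})\big].$$

**Proof** The sequence of bits $f(u_i\circ x_{>i})$, for $i=0,\dots,n$, starts at $f(x)$ and ends at $M(x)$. If these differ, then two consecutive bits differ, which means that

$$f(w_i\circ x_{>i})\ne f(r(w_i)\circ x_{>i})$$

for some $i$. Now $w_i$ depends only on $x_{\le i}$, which is independent of $x_{>i}$ because $\mu$ is a product distribution. So this event has probability $\mathbb E_x[d(f_{w_i},f_{r(w_i)})]$. Sum over $i$. ■

When the conclusion of Lemma 8 holds, each of the $n$ terms in Lemma 9 is at most $\varepsilon/n$. This proves Theorem 7.

**Proof of Theorem 1** Put

$$A=\frac{nk}{\varepsilon\delta}\ge4,\qquad m=\left\lceil\frac{7nk}{\varepsilon}\ln A\right\rceil,\qquad W=(m+1)^k.$$

Theorem 7 applies by Lemma 6. Since $nk/\varepsilon\le A/2$, we have $m+1\le 3.5A^2+2\le A^3$. The failure probability is thus at most

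$$2nA^{6k}A^{-7k}\le 2n/A\le\delta.$$

The running time follows from $m+1\le(8nk/\varepsilon)\ln A$. ■

### 3.1. Removing the Logarithm for Growing $k$

This subsection is needed only for Theorem 2. We replace Lemma 8 with a symmetry argument. It uses a weighted form of the edge bound of Haussler et al. (1994), whose proof we include.

A subset of $\{0,1\}^t$ *shatters* a set of coordinates if it takes every possible pattern on them. For $P:\{0,1\}^t\to[0,\infty)$, let $|P|=\sum_sP(s)$. Let $e(P)$ be the sum of $\min(P(s),P(s'))$ over the edges $\{s,s'\}$ of the cube.

**Lemma 10** *If the support of $P$ shatters no set of more than $D$ coordinates, then $e(P)\le D|P|$.*

**Proof** We use induction on $t$. If $t=0$ or $D=0$, the support has at most one point and $e(P)=0$. Otherwise define $P^+(s)=\max_bP(s\circ b)$ and $P^-(s)=\min_bP(s\circ b)$ on $\{0,1\}^{t-1}$. Then $P^+$ satisfies the hypothesis with $D$. Also $P^-$ satisfies it with $D-1$, because if its support shatters $I$, then the support of $P$ shatters $I\cup\{t\}$.

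Edges in direction $t$ contribute $|P^-|$ to $e(P)$. The remaining edges contribute at most $e(P^+)+e(P^-)$, since

$$\min(a,b)+\min(a',b')\le\min\big(\max(a,a'),\max(b,b')\big)+\min(a,a',b,b').$$

Therefore $e(P)\le|P^-|+D|P^+|+(D-1)|P^-|=D|P|$. ■

**Proof of Theorem 2** Take $m+1=\lfloor 8nk/\varepsilon\rfloor\ge7nk/\varepsilon$, and make two changes to the algorithm.

- Perform steps 2 and 3 only when $k$ divides $i$. In the other rounds, set $L_i=C_i$ and $r(w)=w$.
- In step 3, choose each group's representative with probability proportional to $p(w)=\Pr_x[w_i=w]$. Choose arbitrarily in a group of total weight zero.

The weights $p$ are computed layer by layer from the biases of $\mu$, at constant cost per edge. A layer doubles at most $k$ times between merges, so Lemma 6 gives $|C_i|\le2^k(m+1)^k\le B^k$, where $B=16nk/\varepsilon$. One run therefore takes time $O(nB^{k+1})$. Lemma 9 holds with the same proof.

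Consider a merging round $i$, and condition on all earlier rounds. Let $z_1,\dots,z_m$ be its suffixes, and put $z_0=x_{>i}$. These $m+1$ suffixes are i.i.d. and independent of $w_i$. Given the suffixes, let $P$ be the distribution of the signature of $w_i$ on $z_0,\dots,z_m$.

By Lemma 6, the support of $P$ takes at most $(k^2+3)^k$ patterns on any $k^2+2$ coordinates. This is less than $2^{k^2+2}$, by direct calculation for $k\le4$ and because $k^2+3\le2^k$ for $k\ge5$. Lemma 10 now gives $e(P)\le k^2+1$.

Given the suffixes and the group containing $w_i$, the prefixes $w_i$ and $r(w_i)$ are independent and identically distributed. Given the suffixes alone, they therefore disagree on $z_0$ with probability

$$\sum_{\{s,s'\}}\frac{2P(s)P(s')}{P(s)+P(s')}\ \le\ 2\sum_{\{s,s'\}}\min(P(s),P(s')).$$

Here both sums range over edges in the direction of $z_0$, and $0/0$ is read as $0$. By symmetry, all $m+1$ directions make the same expected contribution to $e(P)$. So the $i$th term in Lemma 9 has expectation at most $2(k^2+1)/(m+1)$. At most $n/k$ rounds merge, and hence

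$$\mathbb E[d(M,f)]\le\frac nk\cdot\frac{2(k^2+1)}{m+1}\le\frac{4nk}{m+1}\le\frac{4\varepsilon}{7}.$$

By Markov's inequality, a run has error at most $0.8\varepsilon$ with probability at least $2/7$. Make $O(\log(1/\delta))$ independent runs, so that some run achieves this except with probability $\delta/2$. Return the program with the fewest mistakes on $O(\log(1/\delta)/\varepsilon)$ fresh samples.

By the multiplicative Chernoff bound, except with probability $\delta/2$, every program of error at most $0.8\varepsilon$ has empirical error below $0.9\varepsilon$, and every program of error above $\varepsilon$ has empirical error above $0.9\varepsilon$. The returned program then has error at most $\varepsilon$. This selection takes time $O(n\log^2(1/\delta)/\varepsilon)$. ■

## 4. Conclusions

Functions of halfspaces have few signatures on every sample, and this alone makes them learnable with queries under product distributions. The argument does not recover GKM's separate theorem on general prefix-coverable functions, since restrictions that are close to one another can still have many different signatures.

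It would be interesting to remove the leading factor $n$ from the running time. Our algorithm evaluates every candidate on every sampled suffix, and choosing the suffixes adaptively might save this factor.

## References

J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. In *STOC*, 2026. arXiv:2603.08700.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

P. Gopalan, A. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In *COLT*, PMLR 23:15.1–15.10, 2012.

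D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68(4):808–840, 2004.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1):21–49, 1999.

R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. In *STOC*, pages 427–436, 2010.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
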